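# Approximating Arbitrary Phase Diagrams with Directed Signed Random Networks: Relative-State-Flipping Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the almost sure behavior of a signed random network depends on the probabilities $b$ and $d$ with which nodes attend to their positive and negative neighbors. For the relative-state-flipping model, Shi, Proutiere, Johansson, Baras, and Johansson proved consensus for small $d$ and divergence for small $b$. We show that their assumptions impose no shape on the region in between. Fix an arc probability $p\in(0,1)$ and weights $\alpha_0/n$ and $\beta_0/n$, with $0<\alpha_0<1/2$ and $\beta_0>0$. Given a continuous function on a compact subset of $(0,1)^2$ and an accuracy, we construct for every large $n$ a fixed signed digraph on $n$ nodes whose almost sure growth rate, divided by a small positive constant, approximates that function. Its positive and negative subgraphs are both strongly connected. Consequently, for any two disjoint compact subsets of $(0,1)^2$, a single network reaches consensus on the first and diverges on the second, while its expected states reach agreement on both.

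## 1 Introduction

Consensus dynamics describe how local averaging produces agreement in a network [1]. When all interactions are cooperative, the long-run outcome is largely a matter of connectivity. For i.i.d. averaging matrices with positive diagonals, almost sure consensus can be read off the mean matrix [2].

Antagonistic interactions are modeled by signed graphs. In the model of Altafini [3], a node moves towards the opposite of the state of a negative neighbor. In the relative-state-flipping, or repelling, model it moves away from that state. On undirected graphs with a connected positive part and a small positive weight, there is a single critical negative weight. This holds for the deterministic dynamics [4, Theorem 2] and for the mean of the gossip dynamics [5]. Whether the deterministic threshold remains critical on digraphs is left undecided in [4].

Shi et al. [6] studied the repelling model on random digraphs, with positive and negative recommendations switched on by Bernoulli attentions of means $b$ and $d$. Under connectivity and independence assumptions, their Theorem 2 gives almost sure consensus when $d$ is below a bound depending on $b$. Their Theorem 3 gives almost sure divergence when $b$ is below a bound depending on $d$. One might hope to enlarge these two regions until they meet along a critical curve.

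For general linear systems, stability need not be monotone in a parameter. Benaïm et al. [7] showed that random switching between stable matrices can be unstable. The closest earlier result to ours is that of Lawley, Mattingly, and Reed [8], who obtained any finite number of transitions as a switching rate varies. Disconnected synchronization regions are known for deterministic matrix pencils [9] and are observed in switching oscillator networks [10]. These examples use freely chosen matrices or higher-order node dynamics. Peres [11] proved that a simple top Lyapunov exponent of finitely many invertible matrices is locally analytic in their positive probabilities, which leaves its global shape open.

In this paper we prescribe the growth rate as a function of both attentions, on any compact set, up to a scale factor and an arbitrarily small error. The nodes are scalar, the graph is fixed and unweighted, the weights are given in advance, and all the assumptions A1–A9 of [6] hold. These assumptions therefore imply no critical curve, no monotonicity, and no connectedness of either phase. The graphs we construct are directed and very large.

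Several ingredients are borrowed. That multiplicative noise can stabilize or destabilize is classical [12], as is the use of a corrector in stochastic averaging. Placing differently tuned subsystems side by side follows [8]. Our threefold cover is a variant of the twofold lifting in [13]. Gluing long time blocks by anti-concentration goes back to Ledrappier and Young [14]; see also [15].

Section 2 describes the model and Section 3 states the results. Section 4 contains the construction and the proofs, and Section 5 concludes.

### Graph Theory, Notations and Terminologies

A signed digraph $\mathcal G$ on $\mathcal V=\{1,\dots,n\}$ has no loops or repeated arcs, and each arc has one sign. Its positive and negative subgraphs are $\mathcal G^+$ and $\mathcal G^-$. An arc $(j,i)$ lets node $i$ observe node $j$.

We put $\mathcal H(s)=\max_i s_i-\min_i s_i$, a norm on $\mathbb R^n/\mathbb R\mathbf 1$. Operators and functionals on this quotient carry the induced norms, and other norms are maximum norms. For matrices $W_t$ we write $W_{t,t_0}=W_{t-1}\cdots W_{t_0}$. Finally, $\Delta x(t)=x(t+1)-x(t)$, and $\mathbb E_t$ is expectation conditional on all steps before step $t$.

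## 2 Random Network Model and Node Updates

### 2.1 Signed Random Networks

We use the model of [6] with a fixed signed digraph $\mathcal G$. At each time $t$ a random set of arcs is active. The sets $N_i^+(t)$ and $N_i^-(t)$ contain the nodes $j$ for which $(j,i)$ is active and, respectively, positive or negative.

### 2.2 Node Updates

Let $B_t$ and $D_t$ be Bernoulli variables with means $b,d\in(0,1)$, all independent of one another and of the arcs. From a deterministic initial state, the nodes follow

$$
s_i(t+1)=s_i(t)+\alpha B_t\sum_{j\in N_i^+(t)}\big(s_j(t)-s_i(t)\big)-\beta D_t\sum_{j\in N_i^-(t)}\big(s_j(t)-s_i(t)\big). \tag{1}
$$

We write this as $s(t+1)=W_ts(t)$. Constants $p\in(0,1)$, $\alpha_0\in(0,1/2)$ and $\beta_0>0$ are fixed throughout, and we use the following assumptions.

**H1.** Each arc is active with probability $p$, independently over arcs and times.

**H2.** The weights are $\alpha=\alpha_0/n$ and $\beta=\beta_0/n$.

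**H3.** Both $\mathcal G^+$ and $\mathcal G^-$ are strongly connected.

They imply A1–A9 of [6] with connectivity window one. They also imply $\alpha<1/(2(n-1))$, the strictest weight condition used there.

Under H1–H3, Lemma 4 below provides a number $\lambda_{\mathcal G}(b,d)$, the *growth rate*, such that for every nonconstant initial state

$$
\lim_{t\to\infty}\frac1t\log\mathcal H(s(t))=\lambda_{\mathcal G}(b,d)\quad\text{almost surely}. \tag{2}
$$

## 3 Main Results

### 3.1 Growth Rates

**Theorem 1.** *Let H1 and H2 hold. Let $\mathcal K\subset(0,1)^2$ be compact, $f:\mathcal K\to\mathbb R$ continuous, and $\delta>0$. There is $\nu>0$ such that, for every sufficiently large $n$, some signed digraph $\mathcal G$ on $n$ nodes satisfies H3 and has the following properties for all $(b,d)\in\mathcal K$:*

*(i) $\big|(\log n)^{\nu}\lambda_{\mathcal G}(b,d)-f(b,d)\big|\le\delta$;*

*(ii) $\mathcal H(\mathbb E s(t))\to0$ exponentially fast, for every initial state.*

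**Remark 1.** Some scale factor is necessary, since the growth rate always lies between $\log(1-2\alpha_0)$ and $\log(1+2\beta_0)$. We do not claim that ours is optimal.

### 3.2 Consensus and Divergence

**Theorem 2.** *Let H1 and H2 hold, and let $\mathcal K_{\rm con}$ and $\mathcal K_{\rm div}$ be disjoint compact subsets of $(0,1)^2$. For every sufficiently large $n$ there is a signed digraph on $n$ nodes satisfying H3 such that:*

*(i) if $(b,d)\in\mathcal K_{\rm con}$, then from every initial state the node states converge almost surely to a common finite limit;*

*(ii) if $(b,d)\in\mathcal K_{\rm div}$, then from every nonconstant initial state $\mathcal H(s(t))\to\infty$ almost surely;*

*(iii) in both cases $\mathcal H(\mathbb Es(t))\to0$.*

**Remark 2.** The expected picture can be reversed. On $[0.01,0.99]^2$, one network reaches consensus whenever $d\ge b+0.01$ and diverges whenever $b\ge d+0.01$. Surrounding points of one set by circles of the other gives each phase as many connected components as desired.

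**Remark 3.** The sets cannot be allowed to approach the axes freely. By Theorems 2 and 3 of [6], each line of fixed $b$ begins with consensus and each line of fixed $d$ begins with divergence. Theorem 2 shows that the lengths of these initial segments have no positive lower bound depending only on $p,\alpha_0,\beta_0$ and the fixed attention.

**Remark 4.** Multiplying both attentions by a factor in $(0,1)$ replaces $\mathbb EW_t$ by a convex combination of itself and the identity. This preserves agreement in the mean, on every graph. In contrast, the almost sure behavior can alternate any finite number of times along a ray from the origin.

## 4 Proofs of Statements

### 4.1 Supporting Lemmas

We quote three standard results.

**Lemma 1** (Furstenberg–Kifer [16]). *Let $W_t$ be i.i.d. invertible matrices taking finitely many values, with no common invariant subspace other than zero and the whole space. There is a constant $\lambda$ such that $t^{-1}\log\|W_{t,0}x\|\to\lambda$ almost surely, for each $x\ne0$.*

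**Lemma 2** (Azuma–Hoeffding). *If $m_j$ are real martingale differences with $|m_j|\le a_j$ for constants $a_j$, then $\mathbb P(|\sum m_j|\ge x)\le2\exp(-x^2/(2\sum a_j^2))$.*

**Lemma 3** (a case of the Kolmogorov–Rogozin inequality [17]). *Let $I_1,\dots,I_m$ be independent Bernoulli variables of mean $p$, and let $a_j$ be real with $|a_j|\ge a>0$. Then $\sum a_jI_j$ lies in any given interval of length $a/2$ with probability at most $C_p/\sqrt m$.*

**Lemma 4.** *Under H1–H3, the limit (2) exists, and for every $s$,*

$$
(1-2\alpha_0)\mathcal H(s)\le\mathcal H(W_ts)\le(1+2\beta_0)\mathcal H(s). \tag{3}
$$

*Proof.* A maximal state falls by at most $\alpha_0\mathcal H(s)$, and a minimal state rises by at most that amount. The positive part of (1) is an averaging step, and the negative part moves each state by at most $\beta_0\mathcal H(s)$. This gives (3), so $W_t$ is invertible on $\mathbb R^n/\mathbb R\mathbf1$.

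For each arc $(j,i)$, two possible values of $W_t$ differ by a nonzero multiple of $e_i(e_j-e_i)^T$. A common invariant subspace containing a nonconstant vector therefore contains some $e_i$. By strong connectivity it contains every $e_i$, and Lemma 1 applies. ∎

### 4.2 The Construction

We first build a weighted network from units, each tuned to one value $\rho$ of $d/b$. A unit has a slow variable $z$ and two chains. One chain makes the mean drift of $z$ vanish to high order at $d/b=\rho$. The other produces nearly uncorrelated signals whose variances are successive powers of one function of $(b,d)$. Feeding such a signal back to $z$ with a real coefficient lowers the growth rate, while an imaginary coefficient raises it.

**The target function.** Choose $R>2$ such that $r:=d/b\in[2/R,R/2]$ on $\mathcal K$. Put

$$
\theta=\frac2{R^2},\qquad v=b-\frac dR,\qquad \chi=-\frac d{Rv},\qquad S=b(1-b)+\frac{d(1-d)}{r^2},\qquad \omega=\frac{\theta^2S}{2v}.
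$$

Then $b/2\le v\le1$, $|\chi|\le1$ and $S,\omega>0$. Since

$$
\omega=\frac{\theta^2(1+1/r-2b)}{2(1-r/R)},
$$

the pair $(r,\omega)$ determines $(b,d)$. Apply the Stone–Weierstrass theorem to $-2(f+b)/(S\omega)$. We obtain $L\ge2$ and real polynomials $P_1,\dots,P_{L-1}$ such that

$$
F:=-b-\frac S2\sum_{k=1}^{L-1}P_k(r)\,\omega^k\quad\text{satisfies}\quad |F-f|\le\frac\delta2\ \text{ on }\mathcal K. \tag{4}
$$

From now on $n$ is large. The constants $c,C>0$ and those in $O(\cdot)$ depend only on $p,\alpha_0,\beta_0,\mathcal K$ and the choices just made.

**Scales.** Set $M=14L$ and

$$
\varepsilon=\frac1{\log n},\quad \gamma=\varepsilon^6,\quad \sigma=\varepsilon^{3L},\quad \tau=\varepsilon^{12L},\quad \eta=\varepsilon^{63L},\quad \kappa=\eta^2\sigma^2=\varepsilon^{132L},\quad T=\Big\lceil\frac{\log(1/\varepsilon)}{\varepsilon\kappa}\Big\rceil .
$$

**One unit.** In a weighted network we use the same letter for a vertex and its state. A link from $q'$ to $q$ has weights $w^\pm_{qq'}\ge0$, and

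$$
\Delta q=\sum_{q'}\big(B_tw^+_{qq'}-D_tw^-_{qq'}\big)(q'-q).
$$

Loops are allowed and have no effect. All units share a reference vertex $o$ of state $0$. Its only incoming link is a loop with weights $\gamma$ and $\gamma/R$.

For $\rho\in[2/R,R/2]$ define

$$
U_t=B_t-\frac{D_t}\rho,\qquad V_t=B_t-\frac{D_t}R,\qquad u=b-\frac d\rho,\qquad g=\frac R\rho-1,\qquad \varphi=\frac uv=1+g\chi .
$$

Thus $\mathbb EU_t=u$, $\mathbb EV_t=v$ and $|\theta\varphi|\le1$.

The unit has vertices $z,x_1,\dots,x_{L-1},Y_1,\dots,Y_M$. With $x_0=z$ and $Y_0=o$, its links are as follows. The weights are nonnegative because $\theta/\rho\le1/R$.

| To | From | Positive weight | Negative weight |
|---|---|---|---|
| $x_k$, $k\ge1$ | $x_{k-1}$ | $\gamma\theta$ | $\gamma\theta/\rho$ |
| $x_k$, $k\ge1$ | $o$ | $\gamma(1-\theta)$ | $\gamma(1/R-\theta/\rho)$ |
| $Y_k$, $k\ge1$ | $z$ | $\tau$ | $0$ |
| $Y_k$, $k\ge1$ | $Y_{k-1}$ | $0$ | $\tau/R$ |
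| $z$ | $Y_k$, $0\le k\le M$ | $\eta\binom Mkg^k$ | $\eta\binom Mkg^k/R$ |

Writing $y_k=Y_k-z$, so that $y_0=-z$, we have

$$
\Delta x_k=\gamma(\theta U_tx_{k-1}-V_tx_k),\qquad \Delta Y_k=-\tau\Big(V_ty_k+\frac{D_t}Ry_{k-1}\Big)\qquad(k\ge1), \tag{5}
$$

$$
\Delta z=\eta V_t\sum_{k=0}^M\binom Mkg^ky_k. \tag{6}
$$

**Complex feedback.** Choose complex square roots $\sqrt{P_k(\rho)}$, and define $c_k$, $Q$ and $\pi_k$ by

$$
c_k=\sigma\gamma^{-k/2}\sqrt{P_k(\rho)},\qquad Q(X)=X^M+\sum_{k=1}^{L-1}c_k\theta^kX^{k+1},\qquad \sum_{k=0}^M\pi_kX^k=Q(1+gX).
$$

We wish to replace (6) by

$$
\Delta z=\eta\Big(V_t\sum_{k=0}^M\pi_ky_k+U_t\sum_{k=1}^{L-1}c_kx_k\Big)-\kappa B_tz. \tag{7}
$$

The right sides of (7) and (6) differ by $\eta(B_t\ell^+-D_t\ell^-)$, where $\ell^\pm$ are complex linear forms in the states of the unit. Their coefficients are $O(\varepsilon^3)$, since $c_k=O(\varepsilon^3)$. Let $\varpi$ be a primitive cube root of unity. The coefficient of a vertex $q$ in $\ell^\pm$ can be written as $\sum_{l=0}^2a^\pm_{q,l}\varpi^l$, with $0\le a^\pm_{q,l}=O(\varepsilon^3)$.

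Take three copies of the unit, indexed by $j\in\mathbb Z/3\mathbb Z$, and modify the links into each $z^{(j)}$:

1. For each $q$, $l$ and sign, move weight $\eta a^\pm_{q,l}$ of that sign from the link $o\to z^{(j)}$ to the link $q^{(j+l)}\to z^{(j)}$.
2. For each $l$, move negative weight $\eta/(6R)$ from $o\to z^{(j)}$ to $z^{(l)}\to z^{(j)}$.

The link $o\to z^{(j)}$ began with weights $\eta$ and $\eta/R$, so its weights remain nonnegative.

The complexified state space splits into three invariant *modes*, given by $q^{(j)}=\varpi^{\mu j}q$ for $\mu=0,1,2$. Equations (5) hold in each mode. Mode 1 obeys (7), and mode 2 is its complex conjugate. Mode 0 obeys (6) with the additional term

$$
\eta\Big(-\frac{D_t}{2R}z+B_t\hat\ell^+-D_t\hat\ell^-\Big), \tag{8}
$$

where $\hat\ell^\pm$ have real coefficients of size $O(\varepsilon^3)$.

The weighted network consists of $o$ and one such triple for each $\rho$ in an $\varepsilon^5$-net of $[2/R,R/2]$ with $O(\varepsilon^{-5})$ points. At each vertex $q$, the incoming positive weights sum to some $w_q\in[\eta,\gamma]$, and the incoming negative weights sum to $w_q/R$.

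**The graph.** Call $\lceil\sqrt n\rceil$ nodes *hubs*. Divide the others into classes $\mathcal V_q$ of nearly equal size, one for each vertex including $o$. For every pair $q,q'$ choose disjoint sets $\mathcal S^\pm_{qq'}\subset\mathcal V_{q'}$ with

$$
|\mathcal S^+_{qq'}|=\lceil w^+_{qq'}/(p\alpha)\rceil,\qquad |\mathcal S^-_{qq'}|=\lceil w^-_{qq'}/(p\beta)\rceil .
$$

This is possible because these sizes are $O(\varepsilon^6n)$, while each class has at least $c\varepsilon^5n$ nodes. Form $\mathcal G$ in three stages:

1. Put an arc of sign $\pm$ from each node of $\mathcal S^\pm_{qq'}$ to each node of $\mathcal V_q$, omitting loops.
2. Join each hub to every other node by positive arcs in both directions.
3. Make every arc of the cycle $1\to2\to\dots\to n\to1$ negative, adding it or changing its sign as needed.

Any two nodes are joined by a positive path through a hub, so H3 holds. The graph does not depend on $(b,d)$.

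### 4.3 Growth of the Weighted Network

An event holds *with overwhelming probability* (w.o.p.) if its failure probability tends to zero faster than every power of $\varepsilon$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le\varepsilon^{-a}Y$ w.o.p. for every fixed $a>0$. Such statements are uniform in $(b,d)\in\mathcal K$, in $\rho$, in $t\le T$ and in the admitted initial states. They survive union bounds over $\varepsilon^{-O(1)}$ events. Note that $\varepsilon\kappa T\prec1$.

Suppose $m_j$ are complex martingale differences with $|m_j|\le J_j$, where $J_j$ is known before step $j$ and $J_j\prec J$ for a deterministic $J$. Applying Lemma 2 to the real and imaginary parts of $m_j1_{\{J_j\le\varepsilon^{-a}J\}}$ gives, for deterministic $a_j$,

$$
\sum_{j<t}a_jm_j\prec J\Big(\sum_{j<t}|a_j|^2\Big)^{1/2}. \tag{9}
$$

Every one-step error below is bounded by a function of the current state. Its bound can therefore be used in (9) and under $\mathbb E_t$.

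**Lemma 5.** *Let $A_t$ be the update matrix of the weighted network on the vertices other than $o$. Then w.o.p., for all $0\le t_0\le t\le T$,*

$$
\log\|A_{t,t_0}\|\le\kappa F\cdot(t-t_0)+\varepsilon^{-2/3},\qquad \log\|A_{T,0}\|\ge\kappa FT-\varepsilon^{-2/3}.
$$

*If $B_t,D_t$ are replaced by the constants $b,d$, the upper bound holds with $-b$ in place of $F$.*

*Proof.* Fix $\rho$ and a mode $\mu\in\{0,1\}$. Use the coordinates $\xi=(z,x_1,\dots,x_{L-1},y_1,\dots,y_M)$ and write $\Delta z=\eta G_t(\xi)$. The linear form $G_t$ has bounded coefficients. Let $\xi^*$ be the vector

$$
z=1,\qquad x_k=(\theta\varphi)^k,\qquad y_k=-\chi^k .
$$

At $\xi^*$ the right sides of (5) have mean zero. By (6)–(8) and the definition of $Q$, the number $h=\mathbb EG_t(\xi^*)$ is real and equals

$$
h=\begin{cases}-v\varphi^M-\kappa b/\eta,&\mu=1,\\ -v\varphi^M-d/(2R)+O(\varepsilon^3),&\mu=0.\end{cases} \tag{10}
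$$

In Steps 1–5 we start from a vector with $z(0)=1$ and $\|\xi(0)-\xi^*\|\le\tau$.

*Step 1: the chains follow $z$.* Let $T_*$ be the first time at which $\|\xi\|>2|z|$. For $t<T_*$ we have $|\Delta z|\le C\eta|z|$. Hence the ratios $\hat x_k=x_k/z$ and $\hat y_k=y_k/z$ are defined up to time $T_*$, and for $t<T_*$,

$$
\begin{aligned}
\hat x_k(t+1)&=(1-\gamma v)\hat x_k(t)+\gamma\theta u\,\hat x_{k-1}(t)+\gamma m_k(t)+O(\eta),\\
\hat y_k(t+1)&=(1-\tau v)\hat y_k(t)+\tau v\chi\,\hat y_{k-1}(t)+\tau m_k'(t)+O(\eta).
\end{aligned} \tag{11}
$$

Here $m_k,m_k'$ are bounded martingale differences, set to zero from time $T_*$ on, and $|m_k|\le C(|\hat x_{k-1}|+|\hat x_k|)$.

The differences $\hat x_k-(\theta\varphi)^k$ and $\hat y_k+\chi^k$ obey the same recursions and vanish for $k=0$. Solve the recursions and apply (9). Since $\eta/\tau\le\sqrt\tau$, induction on $k$ gives

$$
\hat x_k-(\theta\varphi)^k\prec\sqrt\gamma,\qquad \hat y_k+\chi^k\prec\sqrt\tau \tag{12}
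$$

up to and including time $\min(T_*,T)$. As $\|\xi^*\|=1$, it follows that $T_*>T$ w.o.p. All later martingales are stopped at $T_*$.

*Step 2: a corrector.* The form $z$ and the mean forms $\theta ux_{k-1}-vx_k$ and $v\chi y_{k-1}-vy_k$ constitute a triangular basis of the linear forms in $\xi$. Its diagonal entries are $1$ and $-v$. Thus there are bounded deterministic coefficients $a_k,a_k'$ such that the mean of

$$
\Gamma_t(\xi)=G_t(\xi)+\sum_{k\ge1}a_k(\theta U_tx_{k-1}-V_tx_k)-\sum_{k\ge1}a_k'\Big(V_ty_k+\frac{D_t}Ry_{k-1}\Big)
$$

is a multiple of $z$. Evaluation at $\xi^*$ shows that this mean is $hz$. Put

$$
\zeta=z+\frac\eta\gamma\sum a_kx_k+\frac\eta\tau\sum a_k'Y_k,\qquad Z_t=\frac{\Delta\zeta(t)}{\zeta(t)}.
$$

Then $\Delta\zeta=\eta\Gamma_t(\xi)$. Before $T_*$,

$$
\zeta=z\big(1+O(\eta/\tau)\big),\qquad |Z_t|\le C\eta,\qquad \mathbb E_tZ_t=\eta h\big(1+O(\eta/\tau)\big). \tag{13}
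$$

Consequently, w.o.p.,

$$
\log\|\xi(t)\|=\sum_{j<t}\Big(\operatorname{Re}Z_j-\tfrac12\operatorname{Re}Z_j^2+O(|Z_j|^3)\Big)+O(1). \tag{14}
$$

*Step 3: decaying modes.* Suppose $\mu=0$ or $|u|>\varepsilon^4$. Since $M$ is even, (10) gives $h\le-\varepsilon^{56L}$. This drift dominates the $O(\eta^2)$ terms in (14). By (9), the martingale part is $O_\prec(\eta\sqrt t)$, and

$$
\eta\sqrt t\le\eta\varepsilon^{57L}t+\eta\varepsilon^{-57L}.
$$

Hence, w.o.p.,

$$
\log\|\xi(t)\|\le-c\,\varepsilon^{119L}t+C. \tag{15}
$$

This rate of decay is much larger than $\kappa$.

*Step 4: the noise in a tuned mode.* Now suppose $\mu=1$ and $|u|\le\varepsilon^4=\varepsilon\sqrt\gamma$. Then $\hat x_k(0)=O(\gamma^{k/2})$. If $\hat x_{k-1}\prec\gamma^{(k-1)/2}$ and $\hat x_k\prec\gamma^{j/2}$ with $0\le j<k$, then (9) and (11) give $\hat x_k\prec\gamma^{(j+1)/2}$. Induction on $k$ and $j$ yields

$$
X_k:=\gamma^{-k/2}\hat x_k\prec1,\qquad X_0=1.
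$$

Comparing coefficients in Step 2 gives

$$
a_k=\varphi\sum_{l\ge k}c_l(\theta\varphi)^{l-k},\qquad a_k'=\sum_{l\ge k}\pi_l\chi^{l-k}.
$$

Thus $a_k=O(\varepsilon\sigma\gamma^{-(k-1)/2})$, and the terms of $\Gamma_t/z$ containing the $a_k$ are $O_\prec(\varepsilon\sigma)$.

In the terms containing $\hat y_0,\dots,\hat y_M$, replace $\hat y_k$ by $-\chi^k$. By (12) the error is $O_\prec(\sqrt\tau)$, and $\sqrt\tau\le\varepsilon\sigma$. Since $\sum_{k\ge1}a_k'\chi^{k-1}=gQ'(\varphi)$, these terms become

$$
-V_tQ(\varphi)+(V_t\chi+D_t/R)\,g\,Q'(\varphi).
$$

This is $O(\varepsilon\sigma)$, because $c_k\varphi^k=O(\varepsilon^k\sigma)$ and $\varphi^{M-1}=O(\varepsilon\sigma)$. The term $-\kappa B_t/\eta$ is smaller still. What remains is

$$
Z_t=\sqrt\kappa\,\Big(U_t\sum_{k=1}^{L-1}\sqrt{P_k(\rho)}\,X_k(t)+O_\prec(\varepsilon)\Big). \tag{16}
$$

*Step 5: averaging.* Put $S_\rho=\mathbb EU_t^2$ and $\omega_\rho=\theta^2S_\rho/(2v)$. We have

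$$
\Delta X_k=\sqrt\gamma\,\theta U_tX_{k-1}-\gamma V_tX_k+O(\varepsilon\gamma).
$$

As $|u|\le\varepsilon\sqrt\gamma$, it follows for $k,l\ge1$ that

$$
\begin{aligned}
\mathbb E_t\Delta X_k&=\gamma\big(-vX_k+O_\prec(\varepsilon)\big),\\
\mathbb E_t\Delta(X_kX_l)&=\gamma\big(\theta^2S_\rho X_{k-1}X_{l-1}-2vX_kX_l+O_\prec(\varepsilon)\big).
\end{aligned}
$$

Sum these identities over time. The boundary terms are $O_\prec(1)$, and the martingale sums are $O_\prec(\sqrt{\gamma T})$. Both are $O_\prec(\varepsilon\gamma T)$. Therefore $\Sigma_{kl}=\sum_{j<t}X_k(j)X_l(j)$ satisfies

$$
\Sigma_{00}=t,\qquad \Sigma_{k0}=O_\prec(\varepsilon T),\qquad \Sigma_{kl}=\omega_\rho\Sigma_{k-1,l-1}+O_\prec(\varepsilon T)\qquad(k,l\ge1).
$$

Hence $\Sigma_{kl}=1_{\{k=l\}}\omega_\rho^k\,t+O_\prec(\varepsilon T)$. Square (16), and use (9) to replace $U_j^2$ by $S_\rho$. This gives

$$
\sum_{j<t}Z_j^2=\kappa t\,S_\rho\sum_kP_k(\rho)\,\omega_\rho^k+O_\prec(1).
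$$

Also $\sum_{j<t}|Z_j|^3\prec1$. Since $\eta^2|h|T/\tau=o(1)$, equations (9), (13) and (16) give

$$
\sum_{j<t}Z_j=\eta ht+O_\prec(\varepsilon^{-1/2}).
$$

Finally, $\rho-r=\rho u/b=O(\varepsilon^4)$, and so $S_\rho=S+O(\varepsilon^4)$. From (4), (10) and (14) we obtain

$$
\log\|\xi(t)\|=(\kappa F-\eta v\varphi^M)\,t+O_\prec(\varepsilon^{-1/2}). \tag{17}
$$

*Step 6: operator norms.* The vector $\xi^*$ and its translates by $\tau$ along the coordinates other than $z$ form a basis. Every vector of norm one has coefficients $O(1/\tau)$ in this basis. Apply (15) or (17) to each basis vector, noting that $v\varphi^M\ge0$. Time homogeneity and a union bound over $\rho,\mu,t_0,t$ give the upper bound.

For the lower bound, take the point $\rho$ of the net nearest to $r$. Then $\varphi=O(\varepsilon^5)$, so $\eta v\varphi^MT=O(\varepsilon^{L}\kappa T)=o(1)$. Now use (17).

With constant attentions the same steps apply. The only change is that $S_\rho=u^2\le\varepsilon^8$ in Step 5, so $-b$ replaces $F$ in (17). ∎

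### 4.4 Growth over the Random Graph

Put $\Lambda=\exp(4\varepsilon^{-2/3})$. Both $\Lambda$ and $T$ are $n^{o(1)}$.

**Lemma 6.** *For each fixed $s$, w.o.p.,*

$$
\mathcal H(W_{T,0}s)\le2\Lambda e^{\kappa FT}\mathcal H(s),\qquad \|W_{T,0}\|\ge\frac{e^{\kappa FT}}{2\Lambda}.
$$

*Moreover, $\|(\mathbb EW_0)^T\|\le2\Lambda e^{-\kappa bT}$, where the superscript denotes the $T$-th power.*

*Proof.* Let $\bar s(\mathcal S)$ be the average of $s$ over $\mathcal S$. For $i\in\mathcal V_q$ define

$$
(\bar W_ts)_i=s_i+\sum_{q'}\Big(B_tw^+_{qq'}\big(\bar s(\mathcal S^+_{qq'})-s_i\big)-D_tw^-_{qq'}\big(\bar s(\mathcal S^-_{qq'})-s_i\big)\Big),
$$

omitting terms of weight zero. For a hub $i$ put $(\bar W_ts)_i=s_i+p\alpha_0B_t\big(\bar s(\bigcup_q\mathcal V_q)-s_i\big)$.

*Step 1: products of $\bar W_t$.* Choose a node $i_q$ in each class, and use three groups of coordinates on $\mathbb R^n/\mathbb R\mathbf 1$:

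- $s_i-s_{i_q}$, for $i\in\mathcal V_q\setminus\{i_q\}$;
- $s_{i_q}-s_{i_o}$, for $q\ne o$;
- $s_i-s_{i_o}$, for hubs $i$.

Their maximum norm lies between $\mathcal H(s)/4$ and $\mathcal H(s)$. In these coordinates $\bar W_t$ has bounded norm and is block triangular. Its diagonal blocks are $\operatorname{diag}(1-w_qV_t)$, $A_t$ and $(1-p\alpha_0B_t)I$.

By (9),

$$
\sum_{j<t}\log(1-w_qV_j)\le-w_qvt+w_qO_\prec(\sqrt t)\le-w_qvt/2+O_\prec(1).
$$

The third block is treated in the same way. Since $w_q\ge\eta$ and $\kappa=o(\eta)$, all three diagonal blocks obey the upper bound of Lemma 5.

Each block of $\bar W_{t,t_0}$ is a sum of $O(T^2)$ terms. Each term contains at most three products of diagonal blocks and at most two off-diagonal blocks. Hence, w.o.p.,

$$
\|\bar W_{t,t_0}\|\le\Lambda e^{\kappa F\cdot(t-t_0)}\quad(0\le t_0\le t\le T),\qquad \|\bar W_{T,0}\|\ge\Lambda^{-1}e^{\kappa FT}, \tag{18}
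$$

where the lower bound comes from the middle block.

*Step 2: comparison with $W_t$.* Condition on an attention sequence satisfying (18). For fixed $s$, each coordinate of the conditional mean of $W_ts$ is within $O(n^{-1/2})\mathcal H(s)$ of $(\bar W_ts)_i$. Indeed, the hubs, the rounding and the cycle contribute $O(n^{-1/2})$, $O(\varepsilon^{-5}/n)$ and $O(1/n)$ times $\mathcal H(s)$.

Each coordinate of $W_ts-s$ is a sum of fewer than $n$ independent terms of size $O(\mathcal H(s)/n)$. By Lemma 2, along the trajectory from any fixed $s$,

$$
\mathcal H\big((W_t-\bar W_t)s(t)\big)\le n^{-1/3}\mathcal H(s(t))\quad\text{for all }t<T,
$$

except with probability $2nT\exp(-cn^{1/3})$. Insert this into

$$
s(t)-\bar W_{t,0}s=\sum_{j<t}\bar W_{t,j+1}(W_j-\bar W_j)s(j).
$$

Induction on $t$ gives both $\mathcal H(s(t))\le2\Lambda e^{\kappa Ft}\mathcal H(s)$ and

$$
\mathcal H\big(s(t)-\bar W_{t,0}s\big)\le3T\Lambda^2n^{-1/3}e^{\kappa Ft}\mathcal H(s)\le n^{-1/4}e^{\kappa Ft}\mathcal H(s).
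$$

This proves the first claim. For the second, choose $s$ attaining $\|\bar W_{T,0}\|$. This is permitted because the choice depends only on the attentions.

For the last claim, replace the attentions and arc indicators by their means. The two steps then apply deterministically to every $s$, using the last statement of Lemma 5. ∎

A large norm does not ensure that the current state grows. The next lemma shows that the random arcs supply a component in any given direction.

**Lemma 7.** *Let $T_0=2\lceil\log n\rceil$. For every $s$ and every linear functional $\psi$ with $\psi(\mathbf1)=0$,*

$$
\mathbb P\Big(|\psi(W_{T_0,0}s)|\ge n^{-C}\|\psi\|\,\mathcal H(s)\Big)\ge1-n^{-c}.
$$

*Proof.* We may assume that $\psi\ne0$ and $s$ is nonconstant. Except with probability $(1-b^2)^{T_0/2}$, there is $t\le T_0-2$ with $B_t=B_{t+1}=1$. Condition on the attentions, and on the arcs at all times other than $t$ and $t+1$. Put $s'=W_{t,0}s$ and $\psi'=\psi\circ W_{T_0,t+2}$. By (3),

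$$
\|\psi'\|\mathcal H(s')\ge(1-2\alpha_0)^{T_0}\|\psi\|\mathcal H(s). \tag{19}
$$

Choose a node $i$ with $|\psi_i'|\ge\|\psi'\|/n$, and nodes $k_1,k_2$ at which $s'$ is maximal and minimal. Discard from the hubs the node $i$, its predecessor on the cycle, and the successors of $k_1$ and $k_2$. For each remaining hub $j$, the arc $(j,i)$ is positive. There is also a positive arc $(k(j),j)$ with $k(j)\in\{k_1,k_2\}$ and $|s'_{k(j)}-s_j'|\ge\mathcal H(s')/2$.

Let $\psi''=\psi'\circ W_{t+1}$. Condition on all arcs at time $t+1$ except these arcs $(j,i)$. The coefficients $\psi_j''$ of the remaining hubs are then independent, and each has two possible values differing by $\alpha|\psi_i'|$. Thus $|\psi_j''|\ge\alpha|\psi_i'|/2$ with probability at least $\min(p,1-p)$. By Lemma 2, at least $c\sqrt n$ hubs satisfy this inequality, except with probability $2e^{-c\sqrt n}$.

Now condition on $W_{t+1}$, and on all arcs at time $t$ except the arcs $(k(j),j)$ into these hubs. With $I_j$ denoting their indicators,

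$$
\psi(W_{T_0,0}s)=\text{constant}+\sum_j\alpha\psi_j''\,(s'_{k(j)}-s_j')\,I_j .
$$

Each coefficient has absolute value at least $a=\alpha^2|\psi_i'|\mathcal H(s')/4$. By Lemma 3, the left side has absolute value below $a/4$ with probability $O(n^{-1/4})$. Together with (19), this proves the lemma. ∎

### 4.5 Proof of Theorem 1

(i) Let $T_1=T_0+T$ and $\Phi=W_{T_1,T_0}$. The matrix $\Phi$ is independent of $W_{T_0,0}$ and has the law of $W_{T,0}$. Given $\Phi$, choose nodes $i,j$ for which the functional $\psi(s)=(\Phi s)_i-(\Phi s)_j$ has norm $\|\Phi\|$.

For every nonconstant $s$ we obtain, w.o.p.,

$$
\Big|\log\frac{\mathcal H(W_{T_1,0}s)}{\mathcal H(s)}-\kappa FT\Big|\le C\log n .
$$

The lower estimate follows from Lemma 7 and the norm bound of Lemma 6. The upper estimate follows from (3) and Lemma 6 applied to the vector $W_{T_0,0}s$.

By (3), the logarithm is always $O(T_1)$. As $T_1=\varepsilon^{-O(1)}$, the exceptional event contributes $o(1)$ to its expectation. Thus

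$$
\mathbb E\log\frac{\mathcal H(W_{T_1,0}s)}{\mathcal H(s)}=\kappa FT+O(\log n),
$$

uniformly in $s$ and in $(b,d)\in\mathcal K$. Apply this conditionally to successive blocks of length $T_1$. By (2), (3) and bounded convergence,

$$
\lambda_{\mathcal G}(b,d)=\frac{\kappa FT+O(\log n)}{T_1}=\kappa\Big(F+O\Big(\frac1{\log\log n}\Big)\Big).
$$

In view of (4), this proves (i) with $\nu=132L$.

(ii) By independence, $\mathbb Es(t)=(\mathbb EW_0)^ts(0)$. Since $\kappa T\ge1/\varepsilon$, we have $2\Lambda e^{-\kappa bT}<1$ throughout $\mathcal K$ for large $n$. The last claim of Lemma 6 gives exponential decay. ∎

### 4.6 Proof of Theorem 2

Apply Theorem 1 on $\mathcal K_{\rm con}\cup\mathcal K_{\rm div}$ with $\delta=1/2$, taking $f=-1$ on the first set and $f=1$ on the second. The growth rate is negative on $\mathcal K_{\rm con}$ and positive on $\mathcal K_{\rm div}$. Statement (ii) follows from (2), and statement (iii) is Theorem 1(ii).

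On $\mathcal K_{\rm con}$, the sequence $\mathcal H(s(t))$ is almost surely summable. Since $|\Delta s_i(t)|\le(\alpha_0+\beta_0)\mathcal H(s(t))$, every node state converges, and the limits coincide. ∎

## 5 Conclusions

The results of [6] place consensus near one axis of the attention square and divergence near the other. We have shown that, on compact subsets of the interior, the rescaled growth rate of a large fixed digraph can approximate any continuous function. This holds with independent arcs, arbitrarily small $\alpha_0$ and $\beta_0$, strongly connected positive and negative subgraphs, and mean dynamics that reach agreement.

A general threshold theorem for this model therefore needs further hypotheses on the graph. We do not know which phase diagrams occur on undirected signed graphs, or how few nodes suffice for a given diagram.
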